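\documentclass[11pt]{article}
\usepackage{amssymb,amsthm,amsmath,booktabs,geometry,enumerate}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{coro}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newcommand{\dif}{\mathrm{d}}

\begin{document}
\title{\bf Arena Model with Fluctuations:\\ An Extremal Types Theorem for Champions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
In the arena model of Zhang and Sun, players of an infinite population are paired by record until they have $m$ wins or $n$ losses. We classify the limit laws, as $m\to\infty$, of the strength of a player who reaches $m$ wins with a fixed number of losses. This includes the winner of a knockout tournament among $2^m$ players with i.i.d.\ strengths. The win probability is assumed to be a smooth, strictly log-concave function of the difference in strength, as in the Thurstone and Bradley--Terry models. After affine normalization, every nondegenerate limit is max-semistable, a travelling wave, reflected gamma or normal. We construct all the waves and prove that each is determined by its tail measure. We find necessary and sufficient conditions for attraction to the first three families, and a sufficient condition for the fourth. In particular, for normal strengths the champion is asymptotically normal, with spread of order $m^{-1/4}$.

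\noindent{\bf AMS 2020 subject classification:} 60G70, 60F05, 62J15, 62F15.
\\
\noindent{\bf Keywords:} paired comparisons, knockout tournaments, arena model with fluctuations, extremal types, domains of attraction, travelling waves.

\section{Introduction}
A tournament is a way of finding a maximum by paired comparisons. If the stronger player always wins, a knockout returns the largest of the strengths, and its limit laws are known from the theory of Fisher and Tippett \cite{FT} and Gnedenko \cite{Gn}. Along sample sizes $2^m$ they are the max-semistable laws \cite{Gr}. Real games have upsets, which are usually described by the models of Thurstone \cite{Th} or Bradley and Terry \cite{BT}. How good the winner is in that case has been studied at least since David \cite{Da}.

Ryvkin and Ortmann \cite{RO} examined, analytically and by simulation, how the quality of the winner depends on the noise and on the distribution of strengths. Adler et al.\ \cite{Ad} bounded the winning probabilities for fixed Bradley--Terry strengths. Ben-Naim, Redner and Vazquez \cite{BRV} found a scaling law for the winner when the upset probability is constant, so that only ranks matter. Baek et al.\ \cite{Ba} used the knockout recursion with noise depending on the strengths to study prize money. For round robins with random strengths, Chetrite, Diel and Lerasle \cite{CDL} studied when the best player wins.

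Zhang and Sun \cite{ZS} introduced the $m$-$n$ arena, in which a player is eliminated only at the $n$-th loss. Without fluctuations they computed the distribution of strength for every result, and showed that Bayes prediction does not depend on the prior. With fluctuations they treated the 1-1 arena and left larger arenas open. Their two applications, a 5-1 and a 12-3 arena, require many wins and allow few losses. This suggests the following questions for fixed $n$ and large $m$.
\begin{enumerate}[(Q-1)]
\item Which laws can describe the strength of a champion when games are noisy?
\item Which distributions of strength lead to each of these laws?
\item Does a second or third life create new laws?
\item Is prediction still independent of the prior?
\end{enumerate}

Theorem \ref{t types} answers (Q-1) and (Q-3). With any fixed number of losses, only four families are possible: max-semistable laws, travelling waves, reflected gamma laws and the normal law. We answer (Q-2) completely for the first three families and give a sufficient condition for the fourth. The classical Gumbel domain splits under noise: lognormal strengths give a Gumbel champion, exponential strengths give a wave, and normal strengths give a normal champion. The answer to (Q-4) is no. To our knowledge, no such classification was known even for single elimination.

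Two ideas in the proofs come from elsewhere. Our uniqueness argument for waves combines an order-preserving map with a conserved quantity, in the manner of Crandall and Tartar \cite{CT}; the order here is the likelihood ratio order. The normal and gamma laws enter because exponential tilting preserves their type, which is how Balkema, Kl\"uppelberg and Resnick \cite{BKR99} found the limit laws of exponential families.

Section 2 sets up the model and Section 3 proves the classification. Section 4 treats the max-semistable laws and the waves, and Section 5 the gamma and normal laws. Section 6 gives examples and consequences for prediction. One proof from Section 5 is completed in Appendix A.

\section{Who are the champions}

\subsection{Assumptions}

(A1) Strengths are independent with law $F$. Its right endpoint is $x^*\leqslant\infty$, and $F$ has no atom at $x^*$.

(A2) A player of strength $x$ beats a player of strength $y$ with probability $K(x-y)\in(0,1)$. Here $K$ is a $C^3$ distribution function with $K(y)+K(-y)=1$. Its first three derivatives are $O(e^{-c|y|})$, and $k=K'/K$ satisfies $-C\leqslant k'<0$. We put $\kappa=k(0)>0$.

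(A3) The population is infinite. In each round a player meets an opponent drawn independently from those with the same numbers of wins and losses. A run ends at $m$ wins or $n$ losses.

\medskip
The arena with uniform fluctuations of \cite{ZS} is the case $K(y)=\Phi(y/\rho)$, and the Bradley--Terry model is $K(y)=1/(1+e^{-y})$. Both satisfy (A2). We use one symbol for a law and its distribution function, and write $\bar F(x)=F(x,\infty)$, also for infinite measures. The letters $c,C$ denote positive constants that may change, $\|\cdot\|$ is total variation, and $\Rightarrow$ is weak convergence.

Let $Q_t^l(x)$ be the probability that a player of strength $x$ has exactly $l$ losses after $t$ rounds. The thresholds only decide when a run stops, so we ignore them here. Let $\nu_t^l$ be the law of strength in this state and $P_t^l(x)$ the probability of winning the next game. The precise meaning of (A3) is the recursion
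\begin{equation}
Q_{t+1}^l=Q_t^lP_t^l+Q_t^{l-1}(1-P_t^{l-1}),\qquad
\nu_t^l=2^t\binom tl^{-1}Q_t^lF,\qquad P_t^l=K*\nu_t^l,
\label{e rec}
\end{equation}
where $K*\nu(x)=\int K(x-y)\nu(\dif y)$, $Q_0^0=1$ and $Q_t^{-1}=0$. For $l>t$ we set $Q_t^l=0$ and $\nu_t^l=F$. Each $\nu_t^l$ has mass one, because $\int K*\nu\,\dif\nu=1/2$ for every law $\nu$.

The winner of a game between two independent players with law $\nu$ has law $W\nu=2(K*\nu)\nu$.

\begin{defn}
Fix $j\geqslant0$. A \emph{champion} is a player with result $(m,j)$ in an $m$-$n$ arena with $n>j$. We put $t=m+j$ and denote the champion's strength by $X_t$. Its law is $W\nu_{t-1}^j$.
\end{defn}

This law is the posterior of the strength given the result. For $j=0$ it is also exactly the law of the winner of a knockout among $2^m$ players, since disjoint parts of the bracket are independent.

We will use two elementary formulas. Antisymmetry of $2K-1$ gives
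\begin{equation}
W\nu(x)=\nu(x)-\iint_{y\leqslant x<y'}\bigl(2K(y'-y)-1\bigr)\nu(\dif y)\nu(\dif y').
\label{e flux}
\end{equation}
Separating the upsets across a gap larger than $w>0$ gives
\begin{equation}
\nu(x)^2\leqslant W\nu(x)\leqslant\nu(x+w)^2+K(-w).
\label{e square}
\end{equation}

\subsection{Basic properties}

Let $A_t^l=\sum_{i\leqslant l}Q_t^i$ be the probability of at most $l$ losses. By (\ref{e rec}),
\begin{equation}
A_{t+1}^l=A_t^lP_t^l+A_t^{l-1}(1-P_t^l).
\label{e A}
\end{equation}
Since $A_t^l\geqslant A_t^{l-1}$, induction shows that $A_t^l$ is nondecreasing in $x$. Also $A_t^l\geqslant\prod_{s<t}P_s^l$. From now on an omitted superscript means $j$, and
$$N_t=2^t\Big/\sum_{l\leqslant j}\binom tl,\qquad \mu_t=N_tA_tF.$$
Thus one player in $N_t$ has at most $j$ losses, $\mu_t$ is the law of such a player, and $N_{t+1}/N_t\to2$.

\begin{lemma}\label{l basic}
(1) $\nu_t\leqslant C\mu_t\leqslant CN_tF$, and both $\|\mu_t-\nu_t\|$ and $N_t\int A_t^{j-1}\dif F$ are $O(1/t)$.\\
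(2) $\mu_{t+1}=(N_{t+1}/N_t)P_t\mu_t+\iota_t$, where $\iota_t\geqslant0$ has mass $O(1/t)$.\\
(3) $\nu_{t+1}\geqslant(1-\frac j{t+1})W\nu_t$ for $t\geqslant j$. Hence $W\nu_t$ and $W\mu_t$ are within $O(1/t)$ of $\mu_{t+1}$.\\
(4) $X_t\to x^*$ in probability.
\end{lemma}

\begin{proof}
The law $\mu_t$ is a mixture of $\nu_t^0,\dots,\nu_t^j$ with weights proportional to $\binom tl$. This gives (1). Parts (2) and (3) follow from (\ref{e A}) and (\ref{e rec}), since $W$ is Lipschitz in total variation.

For (4), fix $x<x'<x^*$ and put $u_s=\nu_s(x)$. By (\ref{e flux}) and (3),
$$\bar\nu_{s+1}(x')\geqslant\Bigl(1-\frac j{s+1}\Bigr)(1+cu_s)\,\bar\nu_s(x'),\qquad u_{s+1}\leqslant u_s+\frac j{s+1}.$$
As $\bar\nu_j(x')>0$, the first inequality gives $\sum_{s\leqslant t}u_s=O(\log t)$. So $u_s=o(1)$ for some $s\in[t-\sqrt t,t]$, and the second inequality gives $u_t\to0$.
\end{proof}

By (3), we may treat $\mu_t$ as the law of $X_t$ in all limit statements.

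Write $D[\nu]=(\log K*\nu)'>0$. The next lemma is a standard fact of total positivity \cite{Ka}.

\begin{lemma}\label{l order}
If a law $\pi$ has a nondecreasing density with respect to a law $\gamma$, then $D[\pi]\geqslant D[\gamma]$. If also $\pi\neq\gamma$, the inequality is strict everywhere.
\end{lemma}

\begin{proof}
Let $w$ be the density, and let $Y$ have law proportional to $K(x-y)\gamma(\dif y)$. Then $D[\gamma](x)=\mathbb Ek(x-Y)$ and $D[\pi](x)=\mathbb E[k(x-Y)w(Y)]/\mathbb Ew(Y)$. Since $k(x-\cdot)$ is strictly increasing, its covariance with $w$ is positive unless $w(Y)$ is constant.
\end{proof}

\begin{lemma}\label{l bounded}
If $x^*<\infty$, then $(\log A_t)'(x)/t\to\kappa$ as $t\to\infty$ and $x\to x^*$.
\end{lemma}

\begin{proof}
Expand $A_t$ over the sequences of wins and losses. Each term is a product of $t$ factors $P_s^l$ or $1-P_s^l$ with $l\leqslant j$, and at most $j$ factors are of the second kind. By Lemma \ref{l basic}, $\nu_s^l\Rightarrow\delta_{x^*}$ for each $l$. Hence the logarithmic derivatives of all factors are uniformly bounded near $x^*$, and that of $P_s^l$ tends to $\kappa$ as $s\to\infty$ and $x\to x^*$. So the assertion holds uniformly for the terms, and therefore for their sum.
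\end{proof}

\section{Limit laws of champions}

\begin{defn}
Let $U$ have a nondegenerate law $G$. The laws of $\alpha U+\beta$, $\alpha>0$, have the same \emph{type} as $G$. We call $G$ \emph{max-semistable} if $G^2$ has the type of $G$. We call $G$ a \emph{wave} with speed $v>0$ if $WG$ is the law of $U+v$.
\end{defn}

Let $\Gamma_p$ be a variable with density proportional to $u^{p-1}e^{-u}$ on $(0,\infty)$, where $p>0$. A \emph{reflected gamma} law is a law of the type of $-\Gamma_p$.

We use the convergence of types theorem \cite[VIII.2]{Fe}: if two affine normalizations of one sequence have nondegenerate limits, then the affine maps relating the normalizations converge, and their limit relates the two laws.

\begin{thm}\label{t types}
Assume (A1)--(A3) and fix $j\geqslant0$. Suppose $(X_t-b_t)/a_t\Rightarrow U$, where $a_t>0$ and the law $G$ of $U$ is nondegenerate. Then $a_t$ converges to some $a\in[0,\infty]$, and one of the following holds.
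\begin{enumerate}[(I)]
\item $a=\infty$, and $G$ is max-semistable and unbounded above.
\item $0<a<\infty$, and the law of $aU$ is a wave with speed $\lim(b_{t+1}-b_t)$.
\item $a=0$, $x^*<\infty$, and $G$ is a reflected gamma law.
\item $a=0$, and $G$ is normal.
\end{enumerate}
\end{thm}

For $j=0$ every law in this list occurs; see Section 6.1.

\begin{proof}
\emph{Step 1: the scale converges.} For $0\leqslant a<\infty$ let $W_a$ be the map $W$ with kernel $K(a\,\cdot)$, and let $W_\infty G=G^2$. Suppose $a_t\to a$ along a subsequence. Then $(X_{t+1}-b_t)/a_t$ has limit law $W_aG$, by Lemma \ref{l basic}(3) and, for $a=\infty$, by (\ref{e square}). By convergence of types,
$$a_{t+1}/a_t\to\alpha\in(0,\infty),\qquad (b_{t+1}-b_t)/a_t\to\beta,$$
and $W_aG$ is the law of $\alpha U+\beta$. In particular the ratios $a_{t+1}/a_t$ are bounded, and $(\alpha,\beta)=(1,0)$ if $a=0$. By (\ref{e flux}), $W_aG$ is strictly stochastically increasing in $a\in[0,\infty]$.

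Suppose $G$ is bounded above. For $a>0$, the law $W_aG$ is strictly larger than $G$ and has the same right endpoint, so $\alpha<1$. Hence for every $\varepsilon>0$ there is $\delta>0$ such that $a_{t+1}\leqslant(1-\delta)a_t$ for all large $t$ with $a_t\geqslant\varepsilon$. Since the ratios are bounded, $a_t\to0$.

Suppose $G$ is unbounded above and $a_t\not\to0$. For a limit point $a>0$, the tail of $W_aG$ is asymptotic to $2\bar G$. So $\bar G(\alpha x+\beta)\sim\bar G(x)/2$ as $x\to\infty$. Iteration leaves two possibilities:
$$\alpha>1,\quad-\log\bar G(x)\sim\frac{\log2}{\log\alpha}\log x;\qquad\mbox{or}\qquad\alpha=1,\ \beta>0,\quad-\log\bar G(x)\sim\frac{\log 2}{\beta}\,x.$$
Thus $\alpha$ is the same for all positive limit points, and so is $\beta$ if $\alpha=1$. If $\alpha>1$, it follows that $a_t\to\infty$. If $\alpha=1$, then $a_{t+1}/a_t\to1$, so the limit points of $a_t$ form an interval. All positive limit points give the same $W_aG$, so there is only one, and $a_t$ converges. We have obtained (I) or (II) unless $a_t\to0$.

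\emph{Step 2: at small scales the games tilt the law.} From now on $a_t\to0$. Let $G^\theta$ be the law proportional to $e^{\theta u}G(\dif u)$, when it exists. Let $\mathcal G_\eta$ be the set of laws of $\alpha U+\beta$ with $|\log\alpha|+|\beta|\leqslant\eta$. Choose $u_0$ such that $G$ charges both $(-\infty,u_0)$ and $(u_0,\infty)$. For small $\eta\in(0,1)$, the mass of $(-\infty,u_0)$ is bounded below on $\mathcal G_\eta$. Hence there is $\Theta>0$ such that $G^\Theta$ is undefined or lies outside $\mathcal G_\eta$.

Fix such an $\eta$, and let $r(t)$ be the first $r>t$ with
$$|\log(a_r/a_t)|+|b_r-b_t|/a_t\geqslant\eta.$$
It is finite because $a_r\to0$. By Step 1, the left side at $r(t)$ tends to $\eta$. Let $\tilde\mu_s$ be the image of $\mu_s$ under $x\mapsto(x-b_t)/a_t$. As $t\to\infty$ with $t\leqslant s\leqslant r(t)$, these laws are tight and their limit points lie in $\mathcal G_\eta$.

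\emph{Claim.} Suppose that along a subsequence $t\leqslant r\leqslant r(t)$ and $\kappa(r-t)a_t\to\theta<\infty$. If $r/t\to1$ or $x^*<\infty$, then $G^\theta$ exists and $\tilde\mu_r\Rightarrow G^\theta$.

First let $r/t\to1$. Put $\Pi_\sigma=\prod_{\sigma\leqslant s<r}(N_{s+1}/N_s)P_s$. Uniformly in $t\leqslant s\leqslant r$ we have $\nu_s(b_t+\cdot)\Rightarrow\delta_0$, so $D[\nu_s](b_t+a_tu)\to\kappa$. Therefore
$$\Pi_\sigma(b_t+a_tu)=\Pi_\sigma(b_t)\exp\bigl(\kappa(r-\sigma)a_tu+o(1)\bigr),$$
uniformly for $t\leqslant\sigma\leqslant r$ and bounded $u$. Since $\Pi_\sigma\mu_\sigma\leqslant\mu_r$, tightness shows that $\Pi_\sigma(b_t)$ is bounded. By Lemma \ref{l basic}(2),
$$\mu_r=\Pi_t\mu_t+\sum_{t\leqslant\sigma<r}\Pi_{\sigma+1}\iota_\sigma.$$
On bounded sets of $u$ the sum has mass $O((r-t)/t)\to0$. So every limit point of $\tilde\mu_r$ is a probability measure proportional to $e^{\theta u}G(\dif u)$.

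If $x^*<\infty$, it remains to treat subsequences with $\liminf r/t>1$. There $ra_t$ is bounded and $b_t\to x^*$. By Lemma \ref{l bounded}, $(A_r/A_t)(b_t+a_tu)$ is a constant times $e^{\theta u+o(1)}$, locally uniformly in $u$. This proves the claim.

The claim has two consequences.

(a) Consider a subsequence with $r(t)/t\to1$, or the whole sequence if $x^*<\infty$. Then
\begin{equation}
\Bigl(\kappa(r(t)-t)a_t,\ \frac{a_{r(t)}}{a_t},\ \frac{b_{r(t)}-b_t}{a_t}\Bigr)
\label{e triple}
\end{equation}
is bounded. For each limit point $(\theta,\alpha,\beta)$, the law of $\alpha U+\beta$ is $G^\theta$, and $|\log\alpha|+|\beta|=\eta$.

(b) For each $\varepsilon>0$, $ta_t$ is bounded on $\{t:r(t)\geqslant(1+\varepsilon)t\}$.

Indeed, if either bound failed, the claim with $r=t+\lfloor\Theta/(\kappa a_t)\rfloor$ would give $G^\Theta\in\mathcal G_\eta$.

\emph{Step 3: identification of $G$.} Take a large $t_0$ and put $t_{i+1}=r(t_i)$. Call $i$ \emph{$\varepsilon$-slow} if $t_{i+1}\geqslant(1+\varepsilon)t_i$. By (b), the sum of $a_{t_i}$ over the $\varepsilon$-slow indices is finite. On the other hand, $|b_{t_{i+1}}-b_{t_i}|\leqslant a_{t_i}$, so Lemma \ref{l basic}(4) gives
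\begin{equation}
\sum_ia_{t_i}=\infty\qquad\mbox{if }x^*=\infty.
\label{e diverge}
\end{equation}
In that case there are infinitely many indices that are not $\varepsilon$-slow, for every $\varepsilon$. So a subsequence as in (a) always exists.

Thus each small $\eta$ yields a $\theta>0$ for which $G^\theta$ has the type of $G$. Different $\eta$ yield different $\theta$, because no increasing affine map other than the identity preserves $G$. Let $\Lambda(\theta)=\log\int e^{\theta u}G(\dif u)$. The skewness $\Lambda'''/(\Lambda'')^{3/2}$ of $G^\theta$ is analytic in the interior of the interval where $\Lambda$ is finite. It takes one value uncountably often, so it is constant. Hence $(\Lambda'')^{-1/2}$ is affine. Integrating twice shows that $G$ is normal or has the type of $\pm\Gamma_p$.

Suppose $G$ is not normal. Changing the normalization, we may assume $U=\pm\Gamma_p$. Then $G^\theta$ is the law of $U/(1\mp\theta)$, so in (a) we have $\alpha=e^{\pm\eta}$ and $\beta=0$.

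Assume first that $x^*=\infty$. By (a) there is $\varepsilon>0$ such that $\pm\log(a_{t_{i+1}}/a_{t_i})\geqslant\eta/2$ for all large $i$ that are not $\varepsilon$-slow. So $a_{t_i}$ increases or decreases geometrically along each maximal block of such indices. An increasing block must end, because $a_t\to0$. The sum over each block is therefore finite. Except for the first block, it is at most a constant times the value of $a_{t_i}$ at an adjacent slow index. This contradicts (\ref{e diverge}).

Hence $x^*<\infty$, and (a) gives $a_{t_{i+1}}/a_{t_i}\to e^{\pm\eta}$. Since $a_t\to0$, the sign is negative.
\end{proof}

\section{Arena model with heavy or exponential tails}

In cases (I) and (II) the strengths of the leaders advance at a positive rate. A leader is then unlikely to have lost except in the last few rounds.

\begin{lemma}\label{l early}
Let $\liminf(y_{t+1}-y_t)>0$. Suppose that $N_t\bar F(y_t)$ is bounded or that $\liminf P_t(y_t)>1/2$. Then there is $s_0$ such that, for every $x$,
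\begin{equation}
1-P_s(y_t+x)\leqslant C_xe^{-c(t-s)}\quad(s_0\leqslant s\leqslant t),\qquad
\lim_{T\to\infty}\liminf_{t\to\infty}A_{t-T}(y_t+x)=1.
\label{e early}
\end{equation}
\end{lemma}

\begin{proof}
For large $s$ and all $i\geqslant0$ we have $\bar\nu_s(y_{s+i})\leqslant Ce^{-ci}$. Under the first hypothesis, this follows from $\bar\nu_s(y_{s+i})\leqslant CN_s/N_{s+i}$. Under the second, Lemma \ref{l basic}(3) shows that the mass of $(y_{s+i},\infty)$ grows by a factor of at least $e^c$ in each round from $s$ to $s+i$, and this mass cannot exceed one.

Now take $i=\lfloor(t-s)/2\rfloor$ in
$$1-P_s(y_t+x)\leqslant\bar\nu_s(y_{s+i})+K(y_{s+i}-y_t-x).$$
This gives the first assertion. The second follows from $1-A_{t-T}\leqslant\sum_{s<t-T}(1-P_s)$, since the terms with $s<s_0$ tend to zero as $y_t\to\infty$.
\end{proof}

\subsection{Max-semistable limits}

\begin{thm}\label{t heavy}
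Let $a_t\to\infty$ and let $G$ be nondegenerate. Then $(X_t-b_t)/a_t$ has limit law $G$ if and only if $F^{N_t}(a_t\,\cdot+b_t)\Rightarrow G$.
\end{thm}

\begin{proof}
Under either hypothesis, convergence of types gives $a_{t+1}/a_t\to\alpha$ and $(b_{t+1}-b_t)/a_t\to\beta$, with $G(\varphi(x))^2=G(x)$ for $\varphi(x)=\alpha x+\beta$. So the values of $G$ in $(0,1)$ accumulate at both $0$ and $1$. Choose a continuity point $x_0$ with $1/2<G(x_0)<1$, and put $y_t=a_tx_0+b_t$. Then $(y_{t+1}-y_t)/a_t\to\varphi(x_0)-x_0>0$, and Lemma \ref{l early} applies.

Let $G(x)>0$ and $y=a_tx+b_t$. For some $i$ we have $\varphi^{-i}(x_0)<x$, and then $y\geqslant y_{t-i}$ for large $t$. Hence $\lim_T\liminf_tA_{t-T}(y)=1$. Applying (\ref{e square}) $T$ times with $w=\varepsilon a_t/T$ gives
$$\mu_t(y-\varepsilon a_t)-o(1)\leqslant\mu_{t-T}(y)^{2^T}\leqslant\mu_t(y)+o(1).$$
Moreover, $\bar\mu_{t-T}(y)$ lies between $A_{t-T}(y)N_{t-T}\bar F(y)$ and $N_{t-T}\bar F(y)$. Letting $t\to\infty$ and then $T\to\infty$, we obtain
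$$\mu_t(y-\varepsilon a_t)-o(1)\leqslant e^{-N_t\bar F(y)}\leqslant\mu_t(y)+o(1).$$
The middle term is $F^{N_t}(y)+o(1)$. Since $\varepsilon$ is arbitrary and $G$ takes arbitrarily small positive values, each convergence implies the other.
\end{proof}

\subsection{Travelling waves}

For $v>0$, a \emph{tail measure} with speed $v$ is a nonzero Borel measure $M$ on $\mathbb R$ such that $\bar M(0)<\infty$ and $M(B-v)=2M(B)$ for all Borel sets $B$. The main example is $\bar M(x)=e^{-\lambda x}$, with $v=(\log2)/\lambda$.

\begin{defn}
An \emph{$M$-solution} is a sequence $(\gamma_s)_{s\in\mathbb Z}$ of probability measures such that
$$\gamma_s=2^sq_sM,\qquad q_s=\prod_{r<s}K*\gamma_r.$$
Its \emph{shift} is the $M$-solution $(\gamma_{s+1}(\cdot+v))_{s\in\mathbb Z}$.
\end{defn}

Such a sequence satisfies $\gamma_{s+1}=W\gamma_s$, so it describes a knockout with an infinite past. Since $\gamma_r\leqslant2^rM$, for $r<0$ we have
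$$1-K*\gamma_r(x)\leqslant2^r\bar M(rv/2)+K(rv/2-x)\leqslant C_xe^{cr},$$
with constants that do not depend on the solution. Thus $q_s$ is positive, continuous and increasing, with limit $1$ at $+\infty$. We give sequences of laws the topology of weak convergence of each term.

\begin{lemma}\label{l unique}
A nonempty compact set $\mathcal S$ of $M$-solutions that the shift maps onto itself consists of one point.
\end{lemma}

\begin{proof}
For $\gamma\in\mathcal S$ put $L_s=\sum_{r<s}D[\gamma_r]$, so that $q_s(x)=\exp(-\int_x^\infty L_s)$. Mark the objects of a second solution by a hat. Define
$$R_s(x)=\exp\Bigl(-\int_x^\infty\max(L_s,\hat L_s)\Bigr),\qquad Z_s=2^s\int R_s\,\dif M.$$
Since $q_s\hat q_s\leqslant R_s\leqslant\min(q_s,\hat q_s)$, we have $0<Z_s\leqslant1$, and $Z_s=1$ implies $\gamma_s=\hat\gamma_s$. Shifting both solutions replaces $Z_s$ by $Z_{s+1}$.

Along a convergent sequence in $\mathcal S$, each $D[\gamma_r]$ converges pointwise, and so does $q_1$. By Scheff\'e's lemma, $L_1$ converges in $L^1(x,\infty)$ for every $x$. Fatou's lemma then shows that $Z_1$ is lower semicontinuous on $\mathcal S\times\mathcal S$. Choose a pair that minimizes $Z_1$. By shift invariance, this pair satisfies $Z_0\geqslant Z_1$.

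Put $\pi=R_0M/Z_0$. The ratios $R_0/q_0$ and $R_0/\hat q_0$ are nondecreasing. If $\pi$ differed from both $\gamma_0$ and $\hat\gamma_0$, Lemma \ref{l order} would give
$$\max(L_1,\hat L_1)<\max(L_0,\hat L_0)+D[\pi]\quad\mbox{almost everywhere}.$$
Then $R_1>R_0\,(K*\pi)$ everywhere, and
$$Z_1>2Z_0\int K*\pi\,\dif\pi=Z_0,$$
which is a contradiction.

So we may assume $\pi=\gamma_0$. Then $R_0/q_0=Z_0$ on the support of $M$. This support is unbounded above, and the ratio tends to $1$ at $+\infty$. Hence $Z_0=1$ and $\gamma_0=\hat\gamma_0$. It follows that $R_1=R_0\,(K*\gamma_0)$ and $Z_1=1$. As this is the minimum, all members of $\mathcal S$ agree at $s=1$. By shift invariance they agree at every $s$.
\end{proof}

\begin{thm}\label{t wave}
(1) For each tail measure $M$ with speed $v$ there is exactly one wave $G_M$ with speed $v$ such that
\begin{equation}
G_M=qM,\qquad q(x)=\prod_{i\geqslant1}K*G_M(x+iv).
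\label{e wave}
\end{equation}
The map $M\mapsto G_M$ is a bijection from tail measures to waves.\\
(2) For every fixed $j$, $X_t-b_t$ has limit law $G_M$ if and only if
\begin{equation}
N_t\bar F(b_t+x)\to\bar M(x)\quad\mbox{at all continuity points of }\bar M.
\label{e domain}
\end{equation}
\end{thm}

Condition (\ref{e domain}) says that $F^{N_t}(b_t+\cdot)\Rightarrow e^{-\bar M}$. So at unit scale the noise changes the limit law and leaves its domain of attraction unchanged.

\begin{proof}
\emph{Step 1: the limit of $A_t$.} Suppose that (\ref{e early}) holds with $y_t=b_t$, and that $\liminf N_t\bar F(b_t+x)>0$ for every $x$. Suppose also that $\mu_{t+s}(b_t+\cdot)\Rightarrow\gamma_s$ for all $s\in\mathbb Z$ along a subsequence. Then $P_{t+s}(b_t+x)\to K*\gamma_s(x)$. By (\ref{e early}), the function $q_s=\prod_{r<s}K*\gamma_r$ is positive and continuous, with limit $1$ at $+\infty$.

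By monotonicity, $A_t^{j-1}(y)\bar F(y)\leqslant\int A_t^{j-1}\dif F$. So Lemma \ref{l basic}(1) gives $A_{t+s}^{j-1}(b_t+x)\to0$. By (\ref{e A}), at the point $b_t+x$,
$$A_{t+s}=A_{t-T}\prod_{-T\leqslant r<s}P_{t+r}+o(1).$$
Letting $T\to\infty$ and using (\ref{e early}), we find
\begin{equation}
A_{t+s}(b_t+\cdot)\to q_s.
\label{e Alimit}
\end{equation}
By monotonicity this convergence is uniform on every half-line $[x,\infty)$.

\emph{Step 2: sufficiency.} Assume (\ref{e domain}). Convergence of types gives $b_{t+1}-b_t\to v$, so Lemma \ref{l early} applies to $y_t=b_t$. Fix $T$ with $A_t(b_{t+T})\geqslant1/2$ for large $t$. Then $\bar\mu_t(b_t)\geqslant N_t\bar F(b_{t+T})/2\geqslant c$. For $y=b_{t-i}-1$, formula (\ref{e flux}) now gives
$$\mu_{s+1}(y)\leqslant(1-c)\mu_s(y)+O(1/s),\qquad t-i\leqslant s<t.$$
Hence $\limsup_t\mu_t(b_{t-i}-1)\leqslant(1-c)^i$. Together with $\mu_t\leqslant N_tF$, this shows that the laws $\mu_t(b_t+\cdot)$ are tight.

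The limit points of $(\mu_{t+s}(b_t+\cdot))_s$ therefore form a nonempty compact set, which the shift maps onto itself. By (\ref{e domain}) and (\ref{e Alimit}), they are $M$-solutions. By Lemma \ref{l unique} there is just one, and it is fixed by the shift. Thus $X_t-b_t$ converges to a wave satisfying (\ref{e wave}).

The choice $\bar F=\min(1,\bar M)$, $j=0$, $b_t=tv$ shows that such a wave exists for every $M$. The translates of any wave with speed $v$ satisfying (\ref{e wave}) form an $M$-solution fixed by the shift. Lemma \ref{l unique}, applied to a set of two such solutions, gives uniqueness.

\emph{Step 3: necessity.} Suppose $X_t-b_t$ converges to a wave $G$ with speed $v$. By Theorem \ref{t types}, $b_{t+1}-b_t\to v$. For large $x_0$, the sequence $y_t=b_t+x_0$ satisfies the second hypothesis of Lemma \ref{l early}. Since $G$ and $WG$ have the same support, $G$ is unbounded above. So $N_t\bar F(b_t+x)\geqslant\bar\mu_t(b_t+x)$ is bounded below for large $t$.

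Step 1 now applies with $\gamma_s=G(\cdot-sv)$. Since $N_tF=\mu_t/A_t$, it gives (\ref{e domain}) with $M=G/q_0$. From $N_{t+1}/N_t\to2$ we get $\bar M(x)=2\bar M(x+v)$, so $M$ is a tail measure and $G=G_M$.

Taking $F=G$ and $j=0$ shows that every wave is some $G_M$. Finally, (\ref{e wave}) recovers $M$ from $G_M$.
\end{proof}

\section{Arena model with light tails}

\subsection{Reflected gamma limits}

\begin{thm}\label{t gamma}
Fix $j\geqslant0$ and $p>0$. Some affine normalization of $X_t$ converges in law to $-\Gamma_p$ if and only if $x^*<\infty$ and $V(y)=\bar F(x^*-y)$ is regularly varying at $0+$ with index $p$. In that case
\begin{equation}
\kappa t\,(x^*-X_t)\Rightarrow\Gamma_p.
\label{e gamma}
\end{equation}
\end{thm}

\begin{proof}
When $x^*<\infty$, the image of $\mu_t$ under $x\mapsto\kappa t(x^*-x)$ is proportional to $e_t(u)\,\dif V_t(u)$, where
$$e_t(u)=\frac{A_t(x^*-u/(\kappa t))}{A_t(x^*)},\qquad V_t(u)=\frac{V(u/(\kappa t))}{V(1/(\kappa t))}.$$
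By Lemma \ref{l bounded}, $e_t(u)\to e^{-u}$ locally uniformly. Also $e_t(u)\leqslant e^{-u/2}$ on $[0,\delta t]$ for small $\delta$ and large $t$. The range $u>\delta t$ has vanishing probability by Lemma \ref{l basic}(4).

If $V$ is regularly varying with index $p$, then $V_t(u)\to u^p$, and Potter's bound gives $V_t(u)\leqslant C(1+u)^{p+1}$ on $[0,\delta t]$. This proves (\ref{e gamma}).

Conversely, let $(X_t-b_t)/a_t\Rightarrow-\Gamma_p$. The limit is bounded above, so we are in case (III), and $b_t\to x^*<\infty$. By Step 3 of the proof of Theorem \ref{t types}, the triple (\ref{e triple}) converges to $(e^\eta-1,e^{-\eta},0)$. Summing the increments of $b$ along $t,r(t),r(r(t)),\dots$ gives $x^*-b_t=o(a_t)$. Also
$$1/a_{t_{i+1}}-1/a_{t_i}\sim\kappa(t_{i+1}-t_i).$$
Hence $\kappa t_ia_{t_i}\to1$ and $t_{i+1}/t_i\to e^\eta$, which give $\limsup_t|\log(\kappa ta_t)|\leqslant2\eta$. Since $\eta$ can be arbitrarily small, (\ref{e gamma}) holds. Dividing by $e_t$, we obtain $V_t(u)\to u^p$ for all $u>0$. As $V$ is monotone and $(t+1)/t\to1$, it is regularly varying with index $p$.
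\end{proof}

\subsection{Normal limits}

We use a version of the Gaussian tail condition of Balkema, Kl\"uppelberg and Resnick \cite{BKR93}.

\medskip
(A4) $F$ has a log-concave density $e^{-\psi}$. Near $x^*$, $\psi$ is $C^2$ with $\psi''>0$. As $x\uparrow x^*$, we have $\psi'(x)\to\infty$, and $\sigma=(\psi'')^{-1/2}$ satisfies $\sigma(x+u\sigma(x))/\sigma(x)\to1$ locally uniformly in $u$.

\medskip
Put $H=-\log\bar F$, define $z_t$ by $\bar F(z_t)=2^{-t-1}$, and let $h_t=H(z_t)-H(z_t-1)$. Under (A4), $H$ is convex and $h_t\to\infty$.

\begin{thm}\label{t normal}
Assume (A1)--(A4). If $j\geqslant1$, assume also that $h_t/(\log t)^4\to\infty$. Then there are $b_t=z_t+O(1)$ and $a_t$, with $a_t^{-2}$ of order $h_t+\psi''(b_t)$, such that $(X_t-b_t)/a_t$ converges to $N(0,1)$ in total variation.
\end{thm}

Both hypotheses hold for normal strengths and for Weibull strengths with shape greater than one. For normal strengths, $h_t$ has order $t^{1/2}$ and $a_t$ has order $t^{-1/4}$.

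\begin{proof}
We treat $j=0$ here and $j\geqslant1$ in Appendix A. Products and convolutions preserve log-concavity. So each $P_s$ is log-concave, and $\nu_t$ has density $e^{-\psi_t}$ with
$$\psi_t=\psi-\sum_{s<t}\log(2P_s)\quad\mbox{convex}.$$

\emph{Step 1: upper bounds.} Convexity of $H$ and $\nu_s\leqslant2^sF$ give $\bar\nu_s(z_s+w)\leqslant e^{-cw}/2$ for $w\geqslant0$. Therefore, for $x\geqslant z_s-L$, we have $P_s(x)\geqslant c_L$, and by (A2)
$$|(\log P_s)^{(i)}(x)|\leqslant C_Le^{-c(x-z_s)},\qquad 0\leqslant i\leqslant3.$$
For large $t$, each unit interval to the left of $z_t$ contains at most $Ch_t$ of the points $z_s$. Hence
\begin{equation}
\sum_{s<t}|(\log P_s)^{(i)}(x)|\leqslant C_Lh_t,\qquad x\geqslant z_t-L,\quad0\leqslant i\leqslant3.
\label{e deriv}
\end{equation}

\emph{Step 2: location.} We show that $\bar\nu_t(z_t-L)\geqslant1/8$ for some $L$ and all large $t$. For $x^*<\infty$ this follows from Lemma \ref{l basic}(4), so let $x^*=\infty$. By (\ref{e deriv}) with $i=0$, $\bar\nu_s(z_s)\geqslant e^{-Ch_s}$ for large $s$. Fix $w$ with $K(w)\geqslant7/8$, and suppose $\nu_t(z_s-w)\geqslant7/8$ for some $t>s$. The laws $\nu_r$ increase stochastically, so $2P_r\geqslant3/2$ on $(z_s,\infty)$ for all $r\leqslant t$. Hence $(3/2)^{t-s}e^{-Ch_s}\leqslant1$. Convexity of $H$ then gives
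$$z_t-z_s\leqslant(t-s)(\log2)/h_s\leqslant C_0.$$
For large $t$ we can choose $s$ with $C_0<z_t-z_s\leqslant C_0+1$. The supposition fails for this $s$, which gives the assertion.

So $\nu_t(z_t+\cdot)$ gives mass at least $1/16$ to a fixed bounded interval. For a log-concave density, the standard deviation is at most the reciprocal of the maximum of the density, and a mode lies within $\sqrt3$ standard deviations of the mean. It follows that $\mathbb E(X_t-z_t)^2$ is bounded, and that a mode $b_t$ satisfies $b_t=z_t+O(1)$ and $b_t\to x^*$. Since $\psi'\to\infty$, we have $b_t<x^*$ and $\psi_t'(b_t)=0$ for large $t$.

\emph{Step 3: curvature.} If $X_s'$ is an independent copy of $X_s$, then
$$\mathbb EX_{s+1}-\mathbb EX_s=\tfrac12\,\mathbb E\bigl[(X_s-X_s')(2K(X_s-X_s')-1)\bigr]\geqslant0.$$
At least $h_t/2$ indices $s<t$ have $z_s\geqslant z_t-1$. By Step 2, the sum of these increments over all such indices is bounded. So at least $h_t/4$ of them have an increment of size $O(1/h_t)$. Along these indices the laws $\nu_s(z_t+\cdot)$ are tight and all their limit points are point masses. Since $k'<0$, they satisfy $-(\log P_s)''\geqslant c_L$ on $[z_t-L,z_t+L]$ for large $t$. The other indices have $-(\log P_s)''\geqslant0$.

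Thus $g_t=-\sum_{s<t}(\log P_s)''$ satisfies
\begin{equation}
ch_t\leqslant g_t\leqslant Ch_t,\qquad |g_t'|\leqslant Ch_t\qquad\mbox{on }[b_t-1,b_t+1].
\label{e curv}
\end{equation}
Put $a_t=(\psi''(b_t)+g_t(b_t))^{-1/2}$. Then $a_t\to0$ and $a_t\leqslant\sigma(b_t)$. By (A4) and (\ref{e curv}), $a_t^2\psi_t''(b_t+a_tu)\to1$ locally uniformly. Hence
$$\psi_t(b_t+a_tu)-\psi_t(b_t)\to u^2/2.$$
By convexity the left side is at least $c|u|-C$, and dominated convergence completes the proof.
\end{proof}

\section{Applications}

\subsection{Examples}

Table 1 compares the champion with the best of $N_t$ players. It holds for every fixed $j$. In the third row, all $F$ with $\bar F(x+y)/\bar F(x)\to e^{-\lambda y}$ give the same wave, which depends only on $\lambda$ and $K$.

\begin{table}[htb]
\centering
\caption{Limit laws for some distributions of strength}
\begin{tabular}{llll}
\toprule
Strengths& Best player& Champion& Scale of the champion\\
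\midrule
Pareto& Fr\'echet& Fr\'echet& tends to $\infty$\\
Lognormal& Gumbel& Gumbel& tends to $\infty$\\
Exponential, logistic& Gumbel& wave& $1$\\
Normal& Gumbel& normal& $m^{-1/4}$\\
Beta& Weibull& reflected gamma& $m^{-1}$\\
\bottomrule
\end{tabular}
\end{table}

For $j=0$, the list in Theorem \ref{t types} cannot be shortened. Cases (II), (III) and (IV) are covered by Theorems \ref{t wave}, \ref{t gamma} and \ref{t normal}. In case (I), let $G^2$ be the law of $\alpha U+\beta$ and apply Theorem \ref{t heavy}. If $\alpha>1$, take $F=G$ and $a_t=\alpha^t$. If $\alpha=1$, let $F$ be the law of $\max(U,0)^2$, with $a_t=2t\beta$ and $b_t=(t\beta)^2$.

\subsection{Prediction and selection}

Let $\mathrm{rep}_m$ be the posterior probability that a champion again reaches $m$ wins with at most $j$ losses in a new run. Let $\mathrm{best}_m$ be the probability that the strongest of $2^m$ players wins a knockout. Without fluctuations, $\mathrm{rep}_m$ is the same for every prior density \cite{ZS}.

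\begin{coro}
Let $F$ be continuous and assume the hypotheses of Theorem \ref{t types}, with $j=0$ in the statements about $\mathrm{best}_m$.\\
(1) In case (I) with $G$ continuous, $\mathrm{rep}_m\to1/2$ and $\mathrm{best}_m\to1$.\\
(2) In case (II) with wave $G_M$, $\mathrm{rep}_m\to\int q\,\dif G_M\in(0,1)$, and $\mathrm{best}_m$ stays bounded away from $0$ and $1$.\\
(3) In cases (III) and (IV), $\mathrm{rep}_m\to0$ and $\mathrm{best}_m\to0$.
\end{coro}

\begin{proof}
We have $\mathrm{rep}_m=\int A_t\,\dif\mu_t+o(1)$. In the variable $u=N_t\bar F(x)$, the law $\mu_t$ has the nonincreasing density $B_t(u)=A_t(x)\leqslant1$. So $\mathrm{rep}_m=\int B_t^2\,\dif u+o(1)$.

(1) By Theorem \ref{t heavy} and continuity of $G$, the champion's $u$ is asymptotically standard exponential. Since the densities are monotone, $B_t(u)\to e^{-u}$ pointwise and in $L^1$. This gives the limit $1/2$. In a knockout, the smallest $u$ has the same limit law and is at most the champion's, so their difference tends to zero in probability. The gap between the two smallest values is asymptotically exponential. Hence $\mathrm{best}_m\to1$.

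(2) The first assertion follows from (\ref{e Alimit}). If the champion exceeds $b_t+x$ and nobody else does, the champion is the best player. So $\liminf\mathrm{best}_m\geqslant q(x)\bar M(x)-\bar M(x)^2/2$ at continuity points, and this is positive for large $x$. If $\mathrm{best}_m\to1$ along a subsequence, then $G_M=e^{-\bar M}$. This gives $WG_M=G_M^2$, which contradicts (\ref{e flux}).

(3) By (\ref{e A}), $A_t\leqslant\prod_{t-T\leqslant s<t}P_s+\sum_{t-T\leqslant s<t}A_s^{j-1}$. Since $a_t\to0$, the product tends to $2^{-T}$ in $\mu_t$-probability. The integral of the sum tends to zero by Lemma \ref{l basic}(1). As $T$ is arbitrary, $\mathrm{rep}_m\to0$. Finally, by H\"older's inequality,
$$\mathrm{best}_m\leqslant\int_0^{N_t}\min\bigl(B_t(u),(1-u/N_t)^{N_t-1}\bigr)\dif u\leqslant C\Bigl(\int B_t^2\,\dif u\Bigr)^{1/4}\to0.\qedhere$$
\end{proof}

So the invariance of prediction fails for every positive coefficient of fluctuations. After the same result, a Pareto prior predicts a repeat with probability tending to $1/2$, while a normal or uniform prior predicts it with probability tending to $0$.

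\section{Conclusions}

Under (A1)--(A3), the champion of a long arena with a fixed number of losses has four possible families of limit laws. Which one occurs depends on the spread of the champion's strength compared with the noise of a single game. A large spread gives the laws of the maximum, a comparable spread gives a wave, and a small spread gives a reflected gamma or normal law.

We have not characterized the normal domain of attraction, and we do not know whether the extra growth condition for $j\geqslant1$ in Theorem \ref{t normal} is needed. For $j\geqslant1$ our results concern the infinite population of (A3). Finite populations, a growing number of losses, and games among more than two players remain to be studied.

\section*{\centering Appendix A: Proof of Theorem \ref{t normal} for $j\geqslant1$}

\begin{proof}
Let $a_t,b_t,\psi_t$ be those of the case $j=0$. We show that $\|\mu_t-\nu_t^0\|\to0$.

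\emph{Step 1: comparison with undefeated players.} By (\ref{e rec}),
$$\frac{Q_{s+1}^l}{Q_{s+1}^0}=\frac{Q_s^l}{Q_s^0}\,\frac{P_s^l}{P_s^0}+\frac{Q_s^{l-1}}{Q_s^0}\,\frac{1-P_s^{l-1}}{P_s^0}.$$
Induction and Lemma \ref{l order} show that $Q_s^l/Q_s^0$ and $P_s^l/P_s^0$ are nonincreasing. In particular, $\nu_s^l$ is stochastically smaller than $\nu_s^0$, and $P_s^l\geqslant P_s^0$. The proof of (\ref{e deriv}) used only an upper tail bound, so (\ref{e deriv}) holds for each $l\leqslant j$.

The function $S^l=\prod_{s<t}P_s^l/P_s^0$ is nonincreasing and at most $A_t^l/Q_t^0$. Hence $\int S^l\dif\nu_t^0\leqslant(t+1)^l$. Since $\nu_t^0(b_t)\to1/2$,
\begin{equation}
0\leqslant\log S^l\leqslant C\log t\quad\mbox{on }[b_t,\infty),\qquad l\leqslant j.
\tag{A.1}\label{e S}
\end{equation}

\emph{Step 2: concentration.} By (\ref{e S}), some $s\in[t-(\log t)^2,t)$ satisfies $P_s^j(b_t)-P_s^0(b_t)=o(1)$. By Step 1 of the proof of Theorem \ref{t types}, $b_{r+1}-b_r=o(a_r)$. By hypothesis, $a_r=o((\log r)^{-2})$. Hence $b_t-b_s\to0$, so $\nu_s^0(b_t+\cdot)\Rightarrow\delta_0$ and $P_s^j(b_t)\to1/2$.

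Since $\nu_s^j$ is stochastically smaller than $\nu_s^0$ and $K$ is strictly increasing, this forces $\nu_s^j(b_t-\varepsilon)\to0$ for every $\varepsilon>0$. By (\ref{e flux}) and Lemma \ref{l basic}, this mass increases by at most $O((\log t)^2/t)$ up to time $t$. The upper tail of $\mu_t$ is bounded by that of $\nu_t^0$. So there are $\varepsilon_t\to0$ such that both $\mu_t$ and $\nu_t^0$ give mass $1-o(1)$ to $I_t=[b_t-\varepsilon_t,b_t+\varepsilon_t]$.

\emph{Step 3: the likelihood ratio on $I_t$.} Put $\omega(x)=1+h_t(x-b_t)^2$. Expand $A_t$ over the at most $(t+1)^j$ sequences with at most $j$ losses. If $l_s$ is the number of losses after $s$ rounds, a sequence contributes
$$e^{\phi}\prod_{s:\,l_{s+1}>l_s}\frac{1-P_s^{l_s}}{P_s^{l_s}},\qquad\phi=\sum_{s<t}\log\frac{P_s^{l_s}}{P_s^0},$$
to $A_t/Q_t^0$. The sequence without losses contributes $1$. All estimates below are uniform over the sequences.

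By (\ref{e S}), $0\leqslant\phi\leqslant C\log t$ on $[b_t,\infty)$. By (\ref{e deriv}), $|\phi'''|\leqslant Ch_t$ on $[b_t-1,b_t+1]$. Put $\delta=(h_t^{-1}\log t)^{1/3}$. The quadratic Taylor polynomial of $\phi$ at $b_t$ is then $O(\log t)$ on $[b_t,b_t+\delta]$, so
$$\phi'(b_t)=O(\delta^{-1}\log t)=o(h_t^{1/2}),\qquad\phi''(b_t)=O(\delta^{-2}\log t)=o(h_t).$$
Here we used $h_t/(\log t)^4\to\infty$. Thus $\phi-\phi(b_t)=o(\omega)$ on $I_t$.

The factors $1/P_s^{l_s}$ are bounded on $I_t$ and have bounded logarithmic derivatives there. For a loss put $f=-\log(1-P_s^{l_s})\geqslant0$. Since $1-P_s^{l_s}$ is a mixture of the functions $K(y-\cdot)$ and $k'\geqslant-C$, we have $f''\leqslant C$ on $\mathbb R$. A nonnegative function with this property satisfies $(f')^2\leqslant2Cf$, so $\sqrt f$ is Lipschitz. If $f(b_t)\leqslant(\log t)^2$, it follows that $f-f(b_t)=o(\omega)$ on $I_t$. Otherwise $f\geqslant(\log t)^2/2$ on $I_t$. All sequences having a loss of this second kind together contribute at most
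$$t^Ce^{-(\log t)^2/2}e^{o(\omega)}=o(1)\,e^{o(\omega)}.$$

Consequently, $A_t/Q_t^0=d_te^{o(\omega)}$ on $I_t$ for some constant $d_t\geqslant1$. By (\ref{e curv}), $\omega\leqslant1+C(\psi_t-\psi_t(b_t))$ on $I_t$. The factor $e^{o(\omega)}$ therefore affects neither the pointwise limit nor the domination at the end of the proof for $j=0$. Together with Step 2, this gives $\|\mu_t-\nu_t^0\|\to0$.
\end{proof}

\end{document}
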